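\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\uni}{\mathcal{U}}
\newcommand{\nb}{\mathcal{B}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sign}{sign}

\title{The Limits of Instance Optimality for\\ Unbiased Private Estimation of Polynomial Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nikolov and Tang showed that one Gaussian noise mechanism is nearly optimal, around every dataset, among all unbiased differentially private estimators of the mean. We show that this fails for quadratic statistics, and we determine by how much. We measure error in $\ell_2$ on $\R^d$, and assume $\eps\le 1$ and $0<\delta\le c\eps/d$. Our example is the product of an empirical mean matrix and an empirical mean vector, over a universe of size $O(d^2)$. With $n\ge C\sqrt d/\eps$ records, every unbiased $(\eps,\delta)$-differentially private mechanism for this statistic is beaten on some dataset, by a factor $\Omega(d^{1/4})$, by another unbiased mechanism.

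The exponent $1/4$ is sharp. For every quadratic statistic on a finite universe of size $N$, we give one unbiased mechanism whose error on each dataset is within a factor $d^{1/4}\operatorname{polylog}(N,1/\delta)$ of the best error that an unbiased mechanism can achieve on the Hamming ball of radius $O(1/\eps)$ around that dataset. The mechanism adds Gaussian noise whose covariance depends on the data and is never released. For statistics of any fixed degree $\ell$, we show that the optimal exponent lies between $\frac12-\frac1{2\ell}$ and $\frac12-\frac1{2^\ell}$. These two bounds leave a gap when $\ell\ge3$.
\end{abstract}

\section{Introduction}

The theory of unbiased estimation distinguishes two kinds of optimality. A \emph{locally} best estimator is unbiased everywhere and has the least variance at one chosen parameter~\cite{Bar49}. A \emph{uniformly} best estimator has the least variance at all parameters at once. Only the second kind can be used without knowing the parameter, and it need not exist.

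Nikolov and Tang~\cite{NT24} proved that, under differential privacy, the mean has an approximately uniformly best unbiased estimator. For any bounded domain in $\R^d$, they give a Gaussian noise mechanism whose $\ell_2$ error is within a factor $O(\sqrt{\log(1/\delta)})$ of that of any unbiased $(\eps,\delta)$-private mechanism, in the neighborhood of every dataset, when $\eps$ and $\delta$ are small enough. The factor does not depend on $d$. In this paper we ask how far this extends beyond the mean, which is a linear function of the empirical distribution.

Let $\uni$ be a finite universe of size $N\ge2$. A dataset $X=(x_1,\dots,x_n)\in\uni^n$ has the empirical distribution $p_X:=\frac1n\sum_i\one_{x_i}\in\R^\uni$. Two datasets are neighbors if they differ in at most one position.

\begin{definition}
A statistic $f:\uni^n\to\R^d$ has degree $\ell$ if $f(X)=F(p_X)$ for a polynomial map $F:\R^\uni\to\R^d$ of degree at most $\ell$. A mechanism $\mech$ is unbiased for $f$ if $\E\mech(X)=f(X)$ for all $X\in\uni^n$. Its error on $X$ is
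\[
\err(\mech,X):=\big(\E\|\mech(X)-f(X)\|_2^2\big)^{1/2}.
\]
\end{definition}

Examples include U-statistics and V-statistics of order $\ell$, central moment tensors, and products of $\ell$ empirical means. Throughout the paper we assume
\[
0<\eps\le1,\qquad t:=\lceil1/\eps\rceil,\qquad n\ge\ell t .
\]
The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\ell$, and we put $c_\ell:=1/(4\ell e^{2\ell})$.

When $\delta>0$, an unbiased mechanism can have no error at all on one prescribed dataset~\cite{NT24}. The local benchmark must therefore look at a neighborhood.

\begin{definition}
Let $\nb(X)$ be the set of datasets that differ from $X$ in at most $\ell t$ positions. Define
\[
\opt(X):=\inf_{\mech}\ \max_{X'\in\nb(X)}\err(\mech,X'),
\]
where $\mech$ ranges over the $(\eps,\delta)$-differentially private mechanisms that are unbiased for $f$ on all of $\uni^n$. The competitive ratio of a mechanism $\mech$ is the least $\alpha$ such that $\err(\mech,X)\le\alpha\opt(X)$ for every $X$.
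\end{definition}

We study two questions.
\begin{enumerate}
\item What is $\opt(X)$ for a given statistic and a given dataset?
\item Does some unbiased private mechanism have a competitive ratio that is nearly independent of the dimension? If not, what is the best ratio?
\end{enumerate}

The first question is answered by applying the functional of Nikolov and Tang to the derivatives of $F$.

\begin{definition}
For a bounded set $K\subseteq\R^d$, let
\[
\Gamma(K):=\inf\big\{\sqrt{\tr S}:\ S\succ0,\ \ x^TS^{-1}x\le1\ \text{ for all }x\in K\big\}.
\]
Let $V:=\{\one_x-\one_{x'}:x,x'\in\uni\}$. For $1\le j\le\ell$, define
\[
K_j(X):=\{D^jF(p_X)[v]:v\in V^j\},\qquad A_j(X):=\frac{\Gamma(K_j(X))}{(\eps n)^j}.
\]
Finally, let $A(X):=\sum_{j\ge1}A_j(X)$ and $A_{\ge2}(X):=\sum_{j\ge2}A_j(X)$.
\end{definition}

In the notation of~\cite{NT24}, $\Gamma(K)$ is $\Gamma_2(K\cup-K)$. For the mean over a domain $K$, we have $K_1(X)=K-K$ and $A_{\ge2}(X)=0$.

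\begin{theorem}\label{thm:local}
Let $f$ have degree $\ell$, and let $0\le\delta\le c_\ell\eps/d$. Then $\opt(X)\asymp A(X)$ for every dataset $X$. The upper bound is attained by an $(\eps,0)$-differentially private mechanism.
\end{theorem}

The mechanism in Theorem~\ref{thm:local} is tailored to $X$. Our main lower bound shows that the tailoring cannot be avoided, even for a product of two means.

\begin{theorem}\label{thm:quad}
Let $d$ be a power of two, and let $0\le\delta\le c_2\eps/d$. There is a universe of at most $4d^2$ records $(U,y)\in\R^{d\times d}\times\R^d$, with $\|U\|_{2\to2}\le1$ and $\|y\|_2\le1$, on which the quadratic statistic
\[
f(X):=\Big(\frac1n\sum_{i=1}^nU_i\Big)\Big(\frac1n\sum_{i=1}^ny_i\Big)
\]
has the following property. Let $k\in[\sqrt d,d]$ be a power of two, and let $n\ge(k+1)t$. For every unbiased $(\eps,\delta)$-differentially private mechanism $\mech$, there is a dataset $X$ with
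\[
A(X)\lesssim\frac{k}{(\eps n)^2},\qquad
A_{\ge2}(X)\lesssim\frac{\sqrt d}{(\eps n)^2},\qquad
\err(\mech,X)\gtrsim\frac{\sqrt{kd}}{(\eps n)^2}.
\]
In particular, the smallest such $k$ gives $\err(\mech,X)\gtrsim d^{1/4}\opt(X)$.
\end{theorem}

Other values of $d$ are handled by padding with zeros. The mechanism that beats $\mech$ is purely private, is unbiased on all datasets, and has small error on all of $\nb(X)$. The separation therefore owes nothing to the zero-error mechanisms mentioned above, and it also holds for the radius-one neighborhoods of~\cite{NT24}.

Our next result is a single mechanism that matches this lower bound.

\begin{theorem}\label{thm:upper}
Let $f$ have degree $\ell$ on a universe of size $N$. Let $0<\delta\le1/3$ and $L:=\ln(1/\delta)$. There is an unbiased $(\eps,\delta)$-differentially private mechanism $\mech$ such that, for every dataset $X$,
\[
\err(\mech,X)\lesssim\sqrt L\,A_1(X)+L^\ell\,(d\ln N)^{\frac12-\frac1{2^\ell}}\sqrt{A(X)\,A_{\ge2}(X)}.
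\]
If also $\delta\le c_\ell\eps/d$, then its competitive ratio is $\lesssim L^\ell(d\ln N)^{\frac12-\frac1{2^\ell}}$.
\end{theorem}

For quadratic statistics, then, the worst-case competitive ratio is $d^{1/4}$, up to factors polylogarithmic in $N$ and $1/\delta$. More precisely, and again up to such factors, the price of using one mechanism for all datasets is an additional error of
\[
d^{1/4}\sqrt{A(X)\,A_{\ge2}(X)}.
\]
Theorem~\ref{thm:quad} shows that this term is needed for every $k$ in its range. For a fixed polynomial $F$ and fixed privacy parameters, the term is $O(n^{-3/2})$. Theorem~\ref{thm:upper} also recovers the factor $O(\sqrt{\log(1/\delta)})$ of~\cite{NT24}, in every degree, on the datasets where $A_{\ge2}(X)\le A(X)/(L^{2\ell}d\ln N)$.

For comparison, spherical Gaussian noise scaled to the local sensitivity can lose a factor $\sqrt d$, as it does for the mean over a line segment. Theorem~\ref{thm:upper} improves the exponent $1/2$ in every fixed degree. Our last result shows that the improvement must vanish as the degree grows.

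\begin{theorem}\label{thm:high}
Let $\ell\ge2$, $d\ge2^\ell$, $n\ge dt$ and $0\le\delta\le c_\ell\eps/d$. There is a statistic of degree $\ell$ with values in $\R^d$, on a universe of size at most $d^2$, for which every unbiased $(\eps,\delta)$-differentially private mechanism has competitive ratio $\gtrsim d^{\frac12-\frac1{2\ell}}$.
\end{theorem}

The exponents in Theorems~\ref{thm:upper} and~\ref{thm:high} agree for $\ell=2$, and both tend to $1/2$. We do not determine the exponent for $\ell\ge3$. For cubic statistics it lies between $1/3$ and $3/8$. We also do not know whether the dependence on $N$ is necessary, and we make no claims about running time.

Apart from~\cite{NT24}, the work closest to our lower bounds is that of Gaucher, Linder, Smith, Ullman and Zakynthinou~\cite{GLSUZ26}. They show that privately estimating the mean of a Gaussian can be polynomially harder when its covariance is unknown. Their proof shows that an accurate estimator yields a private vector correlated with a hidden subspace, and then rules out such a vector by a membership inference attack. Our proofs have the same two-step outline. Their setting has unbounded data, and their benchmark knows the covariance. For unbiased estimation of the empirical mean on a bounded domain, \cite{NT24} shows that no such separation exists. In our examples the hidden subspace is created by the nonlinearity of $f$, and it is unbiasedness that forces the correlation.

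Noise that depends on the data goes back to the smooth sensitivity framework of Nissim, Raskhodnikova and Smith~\cite{NRS07}, in which the scale of the noise adapts to the dataset. Asi and Duchi~\cite{AD20} study instance optimality against unbiased mechanisms, mainly for real-valued statistics. Chaudhuri, Loh, Pandey and Sarkar~\cite{CLPS24} give private estimators for real-valued U-statistics, and Afzali, Ashtiani and Smith~\cite{AAS26} study private evaluation of black-box vector-valued functions. These last two works do not ask for exact unbiasedness. Exactly unbiased estimators of nonlinear statistics can be obtained by debiasing functions of noisy statistics~\cite{CDDFF25,HIPS26,DFF26}. To our knowledge, no earlier work bounds the competitive ratio of unbiased mechanisms for general vector-valued quadratic statistics.

\paragraph{Techniques.}
Take $\eps=1$ and replace means by sums, so that the statistic in Theorem~\ref{thm:quad} is $Wy$. Let $W$ be a sum of $k$ random isometries from $\R^k$ to $\R^d$, each held by one record, and let $y=0$. Changing one record can move the answer to any column of $W$. As in~\cite{NT24}, an unbiased mechanism must therefore fluctuate by about $\sqrt k$ in the direction of each column. A mechanism tailored to $W$ pays for this in only $k$ directions. We prove, by a quadratic version of the fingerprinting method~\cite{BUV14,DSSUV15}, that a private vector is no better aligned with the columns of $W$ than a random vector, up to a constant factor. A mechanism that works for all $W$ must then pay in all $d$ directions.

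For the upper bound, we fit an ellipsoid to the derivatives of $F$ at the actual dataset. We use it as the noise covariance without releasing it, as is done in covariance-aware mean estimation~\cite{BGSUZ21}. Privacy requires the ellipsoid to be stable in a relative Frobenius norm. We obtain this by regularizing the convex program of~\cite{NT24}. Stabilizing a convex program by a strongly convex potential is an idea that was used for a different problem in~\cite{KMV22}. The key point is Lemma~\ref{lm:stable}, in which the instability is controlled by an effective number of long axes of the ellipsoid, and not by $d$.

\paragraph{Notation.}
From now on $\|\cdot\|$ is the Euclidean norm and $B_2^d$ is its unit ball. We write $\|\cdot\|_{2\to2}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|x\|_J:=\sqrt{x^TJx}$ for $J\succ0$. For $v=(v_1,\dots,v_j)$, the vector $D^jF(p)[v]$ is the mixed derivative of $F$ at $p$ in the directions $v_1,\dots,v_j$. The distance between two datasets is their Hamming distance.

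\section{Gaussian Noise Mechanisms with Data-Dependent Covariance}

In this section we prove the error bound in Theorem~\ref{thm:upper}. The bound on the competitive ratio follows from it and Theorem~\ref{thm:local}.

\subsection{Preliminaries on Differential Privacy}

For probability distributions $P$ and $P'$, write $P\le_{\eps,\delta}P'$ if $P(E)\le e^\eps P'(E)+\delta$ for all events $E$. We use the same notation for random variables. A mechanism is $(\eps,\delta)$-differentially private if $\mech(X)\le_{\eps,\delta}\mech(X')$ for all neighbors $X,X'$. We use three standard facts.

First, if $P\le_{\eps,\delta}P'$, then $P$ is the sum of the measure $\min\{P,e^\eps P'\}$ and a measure of mass at most $\delta$. Hence, for bounded $\varphi\ge0$,
\begin{equation}\label{eq:test}
\E_P\,\varphi\le e^\eps\,\E_{P'}\varphi+\delta\sup\varphi .
\end{equation}

Second, suppose that $P\le_{\eps_1,\delta_1}P'$, and that two Markov kernels satisfy $P_h\le_{\eps_2,\delta_2}P'_h$ for $P$-almost every $h$. Then the two joint laws satisfy the relation with parameters $(\eps_1+\eps_2,\delta_1+\delta_2)$. To see this for an event with sections $E_h$, apply \eqref{eq:test} to $\varphi(h)=\min\{1,e^{\eps_2}P'_h(E_h)\}$.

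Third, group privacy gives the parameters $(r\eps,re^{r\eps}\delta)$ at distance $r$. Since $1\le\eps t\le2$, the assumption $\delta\le c_\ell\eps/d$ implies that, for $1\le j\le\ell$,
\begin{equation}\label{eq:group}
\mech(X')\le_{2j,\,1/(2d)}\mech(X)\quad\text{whenever $X$ and $X'$ are at distance at most $jt$.}
\end{equation}

We also need to compare Gaussians with different covariances. For $\Sigma,\Sigma'\succ0$, define
\[
\Delta(\Sigma,\Sigma')^2:=\tr\big(\Sigma^{-1}\Sigma'+\Sigma'^{-1}\Sigma-2I\big).
\]
This quantity is unchanged when both matrices are multiplied by the same positive scalar. The next lemma is standard, and we include its short proof.

\begin{lemma}\label{lm:gauss}
Suppose that $\Delta(\Sigma,\Sigma')\le\eta\le1$ and $\|m-m'\|_{\Sigma'^{-1}}\le\mu\le1$. For $0<\delta\le1/3$, we have $\gauss(m,\Sigma)\le_{\eps',\delta}\gauss(m',\Sigma')$ with $\eps'=O\big(\eta\ln(1/\delta)+\mu\sqrt{\ln(1/\delta)}\big)$.
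\end{lemma}
\begin{proof}
Let $\alpha_i$ be the eigenvalues of $\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$. Then $\sum_i(\alpha_i-1)^2/\alpha_i\le\eta^2$. This gives $\alpha_i\le3$ and $\sum_i(\alpha_i-1)^2\le3\eta^2$. Let $g$ be a standard Gaussian vector, with coordinates $g_i$ in the eigenbasis. The log-likelihood ratio at $m+\Sigma^{1/2}g$ equals
\[
\tfrac12\sum_i(\alpha_i-1-\ln\alpha_i)+\tfrac12\|m-m'\|_{\Sigma'^{-1}}^2+\tfrac12\sum_i(\alpha_i-1)(g_i^2-1)+\ip{g}{\Sigma^{1/2}\Sigma'^{-1}(m-m')}.
\]
Since $-\ln\alpha\le1/\alpha-1$, the first two terms sum to at most $(\eta^2+\mu^2)/2$. By Bernstein's inequality~\cite[Theorem 2.8.2]{Ver18}, the third is $O(\eta\ln(1/\delta))$ except with probability $\delta/2$. The fourth is a centered Gaussian of variance at most $3\mu^2$. So the log-likelihood ratio is at most $\eps'$ except with probability $\delta$, which proves the lemma.
\end{proof}

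\subsection{Basic Properties of $A_j(X)$}

The functional $\Gamma$ is monotone under inclusion and absolutely homogeneous, and it does not change when $K$ is replaced by $\conv(K\cup-K)$. It also satisfies
\begin{equation}\label{eq:gamma}
\Gamma(K+K')\le\Gamma(K)+\Gamma(K'),\qquad \Gamma\Big(\bigcup_uT_uB_2^k\Big)^2\le\sum_u\|T_u\|_F^2
\end{equation}
for any finite family of $d\times k$ matrices $T_u$. The triangle inequality is proved in~\cite[Section 2]{NT24}. For the second inequality, take $S=\sum_uT_uT_u^T+\beta I$ and let $\beta\to0$.

The sets $V$ and $K_j(X)$ are symmetric and contain $0$. The set $K_\ell(X)$ does not depend on $X$. If $X'$ is at distance at most $r$ from $X$, then $p_{X'}\in p_X+\frac rn\conv V$.

\begin{lemma}\label{lm:taylor}
Let $p\in p_X+\frac rn\conv V$, let $0\le j\le\ell$, and let $v\in V^j$. Then
\begin{equation}\label{eq:taylor}
D^jF(p)[v]-D^jF(p_X)[v]\in\sum_{s=1}^{\ell-j}\frac{(r/n)^s}{s!}\conv K_{j+s}(X).
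\end{equation}
Consequently, for neighbors $X,X'$ and $j\ge1$,
\begin{equation}\label{eq:lip}
|A_j(X')-A_j(X)|\le\eps\sum_{s>j}A_s(X).
\end{equation}
\end{lemma}
\begin{proof}
The inclusion is Taylor's formula together with the multilinearity of the derivatives. For $r=1$, it shows that each of $K_j(X)$ and $K_j(X')$ lies in the other plus the right-hand side of \eqref{eq:taylor}. Now apply the triangle inequality for $\Gamma$, and use $\eps^s/s!\le\eps$.
\end{proof}

\subsection{A Stable Choice of Covariance}\label{sect:stable}

Fix nonempty finite sets $I_1,\dots,I_\ell$, positive numbers $\tau,\lambda_1,\dots,\lambda_\ell$, and a number $q\ge1$ with $q\ge\ln|I_j|$ for all $j$. Consider a family $\xi$ of vectors $\xi_{j,v}\in\R^d$, indexed by $j\le\ell$ and $v\in I_j$. We call it \emph{admissible} if
\[
\Gamma(\{\xi_{j,v}:v\in I_j\})^2\le\lambda_j\quad\text{for all }j.
\]
For $J\succ0$, define
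\[
\Phi_\xi(J):=\tr J^{-1}+\tau^4\tr J+\sum_{j=1}^\ell\frac{\lambda_j}{q}\ln\sum_{v\in I_j}\exp\big(q\|\xi_{j,v}\|_J^2\big).
\]
This function is strictly convex, and it tends to infinity when an eigenvalue of $J$ tends to $0$ or to infinity. It therefore has a unique minimizer $J$. We call $\Sigma:=J^{-1}$ the \emph{covariance of $\xi$}. Setting the gradient to zero gives
\begin{equation}\label{eq:stationary}
\Sigma^2=\tau^4I+\sum_j\lambda_j\sum_{v\in I_j}\pi_{j,v}\,\xi_{j,v}\xi_{j,v}^T,
\qquad
\pi_{j,v}:=\frac{\exp(q\|\xi_{j,v}\|_J^2)}{\sum_{v'\in I_j}\exp(q\|\xi_{j,v'}\|_J^2)}.
\end{equation}
In particular, $\Sigma\succeq\tau^2I$. Equation \eqref{eq:stationary} is a smoothed form of the duality in~\cite{NT24}, where the optimal covariance arises as the square root of a second moment matrix.

\begin{lemma}\label{lm:contain}
If $\xi$ is admissible, then $\|\xi_{j,v}\|_J^2\le3$ for all $j$ and $v$, and $\tr\Sigma\le\tau^2d+3\sum_j\lambda_j$.
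\end{lemma}
\begin{proof}
Fix $j$, and let $S\succ0$ satisfy $\|\xi_{j,v}\|_{S^{-1}}\le1$ for all $v\in I_j$. Put $\tilde J:=(\Sigma+S)^{-1}$, so that $\tilde J\preceq J$ and $\tilde J\preceq S^{-1}$. When we pass from $J$ to $\tilde J$, the first term of $\Phi_\xi$ grows by $\tr S$, and no other term grows. The $j$-th logarithmic term is at least $\lambda_j\max_v\|\xi_{j,v}\|_J^2$ at $J$, and at most $2\lambda_j$ at $\tilde J$. Since $J$ is the minimizer,
\[
\lambda_j\max_v\|\xi_{j,v}\|_J^2\le\tr S+2\lambda_j .
\]
Taking the infimum over $S$ proves the first claim. For the second, multiply \eqref{eq:stationary} by $J$, take traces, and use $J\preceq\tau^{-2}I$.
\end{proof}

In the next lemma, $\lambda_j/\tau^2$ plays the role of the number of directions in which the $j$-th set of vectors needs more noise than the base level $\tau$.

\begin{lemma}\label{lm:stable}
Let $\xi$ and $\xi'$ be admissible, with covariances $\Sigma=J^{-1}$ and $\Sigma'=J'^{-1}$. Suppose that
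\[
\max\big\{\|\xi_{j,v}-\xi'_{j,v}\|_J,\ \|\xi_{j,v}-\xi'_{j,v}\|_{J'}\big\}\le\eta_j\le3\quad\text{for all $j$ and $v$.}
\]
Then
\[
\Delta(\Sigma,\Sigma')^2\le18q\sum_j\frac{\lambda_j}{\tau^2}\,\eta_j^2 .
\]
\end{lemma}
\begin{proof}
Let $H:=J-J'$. Then $\Sigma'-\Sigma=\Sigma H\Sigma'=\Sigma'H\Sigma$, and so $\Sigma'^2-\Sigma^2=\Sigma H\Sigma'^2+\Sigma^2H\Sigma'$. Multiply this identity by $H$, take traces, and use \eqref{eq:stationary} for both families. We get
\begin{equation}\label{eq:balance}
\tr(H\Sigma H\Sigma'^2)+\tr(H\Sigma'H\Sigma^2)=\sum_j\lambda_j(E_j+E_j'),
\end{equation}
where, with the index $j$ suppressed on the right,
\[
E_j:=\sum_v(\pi'_v-\pi_v)\,\xi_v^TH\xi_v,\qquad
E'_j:=\sum_v\pi'_v\big(\xi_v'^TH\xi'_v-\xi_v^TH\xi_v\big).
\]

We first bound $E_j$. Write $\xi_v^TH\xi_v=\big(\|\xi_v\|_J^2-\|\xi'_v\|_{J'}^2\big)+r_v$, where $r_v:=\|\xi'_v\|_{J'}^2-\|\xi_v\|_{J'}^2$. Lemma~\ref{lm:contain} gives $|r_v|\le\eta_j(2\sqrt3+\eta_j)\le8\eta_j$. The term in parentheses equals $\frac1q\ln(\pi_v/\pi'_v)$ plus a quantity that does not depend on $v$. Pinsker's inequality, applied in both directions, now gives
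\[
E_j\le-\frac1q\sum_v(\pi_v-\pi'_v)\ln\frac{\pi_v}{\pi'_v}+8\eta_j\|\pi-\pi'\|_1
\le-\frac{\|\pi-\pi'\|_1^2}{q}+8\eta_j\|\pi-\pi'\|_1\le16q\eta_j^2 .
\]

Next we bound $E'_j$. Let $h:=\xi'_v-\xi_v$. By the Cauchy--Schwarz inequality and $-H\preceq J'$,
\[
\xi_v'^TH\xi'_v-\xi_v^TH\xi_v=2h^TH\xi'_v-h^THh
\le2\|h\|_J\|H\xi'_v\|_\Sigma+\|h\|_{J'}^2\le2\eta_j^2+\xi_v'^TH\Sigma H\xi'_v .
\]
Sum these inequalities with the weights $\lambda_j\pi'_{j,v}$, and use \eqref{eq:stationary} for $\xi'$. Since $H\Sigma H\succeq0$,
\[
\sum_j\lambda_jE'_j\le2\sum_j\lambda_j\eta_j^2+\tr\big(H\Sigma H(\Sigma'^2-\tau^4I)\big)\le2\sum_j\lambda_j\eta_j^2+\tr(H\Sigma H\Sigma'^2).
\]
The last trace cancels the first term of \eqref{eq:balance}, and we are left with $\tr(H\Sigma'H\Sigma^2)\le18q\sum_j\lambda_j\eta_j^2$. Finally, $\Sigma^2\succeq\tau^2\Sigma$ and $H\Sigma'H\succeq0$, so
\[
\tr(H\Sigma'H\Sigma^2)\ge\tau^2\tr(H\Sigma'H\Sigma)=\tau^2\tr\big((J-J')(\Sigma'-\Sigma)\big)=\tau^2\Delta(\Sigma,\Sigma')^2.\qedhere
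\]
\end{proof}

\subsection{A Mechanism for General Polynomial Statistics}

The mechanism first computes private upper bounds on the numbers $A_j(X)$, from the highest order down. This follows the use of higher-order local sensitivity in~\cite{KRSY14}. It then fits one ellipsoid to all the derivatives, with larger weights on the higher ones.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\ell=1$, the Gaussian noise mechanism of~\cite{NT24} has error $\lesssim\sqrt L\,A_1$. If $A_\ell=0$, then $F$ has degree less than $\ell$ on the hyperplane $\sum_xp(x)=1$, and we use the theorem for the smaller degree. So assume that $\ell\ge2$ and $A_\ell>0$. Let $C_0\ge1$ be a large enough constant depending on $\ell$, and set
\[
q:=2\ell\ln N,\qquad Q:=C_0L\sqrt q,\qquad\rho:=(Q\sqrt d)^{2^{2-\ell}},\qquad\omega_0:=1+\ell L .
\]
On input $X$, the mechanism does the following.
\begin{enumerate}
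\item Set $a_\ell:=A_\ell$. For $j=\ell-1,\dots,1$, draw $\omega_j$ independently from the density on $[0,2\omega_0]$ proportional to $e^{-|\omega-\omega_0|/\ell}$, and set $a_j:=A_j(X)+\omega_j\sum_{s>j}a_s$.
\item Set $a:=\sum_{j\ge1}a_j$, $b:=\sum_{j\ge2}a_j$ and $\tau:=Q\sqrt{ab/\rho}$. Starting from $w_1:=1$ and $\lambda_1:=a^2$, define
\[
\sigma_j:=Q\sqrt{\lambda_j}/\tau,\qquad w_{j+1}:=\sigma_jw_j,\qquad\lambda_{j+1}:=w_{j+1}^2b^2 .
\]
\item Let $\Sigma(X)$ be the covariance, in the sense of Section~\ref{sect:stable}, of the family
\[
\xi_{j,v}(X):=\frac{w_j}{(\eps n)^j}\,D^jF(p_X)[v],\qquad v\in I_j:=V^j .
\]
Output a sample from $\gauss\big(f(X),\,C_0L\,\Sigma(X)\big)$.
\end{enumerate}
The mechanism is unbiased, because it is unbiased conditionally on Step~1.

We first compute the numbers $\sigma_j$. We have $\sigma_1=\sqrt{\rho a/b}\ge1$ and $\sigma_2=\rho\ge1$, and $\sigma_{j+1}=\sigma_j^2$ for $j\ge2$. Hence the weights $w_j$ are nondecreasing, and $\sigma_j\le\sigma_\ell=Q\sqrt d$ for $2\le j\le\ell$. The last inequality says that
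\begin{equation}\label{eq:lambda}
\lambda_j\le\tau^2d\quad\text{for }2\le j\le\ell .
\end{equation}

We turn to privacy. Fix neighbors $X,X'$. By composition, it suffices to compare each of the $\ell$ random steps under $X$ and under $X'$, with parameters $(\eps/\ell,\delta/\ell)$, given any history that can occur under $X$. Such a history has $a_s\ge A_s(X)$ for every $a_s$ computed so far.

By \eqref{eq:lip}, replacing $X$ by $X'$ in the definition of $a_j$ amounts to shifting $\omega_j$ by at most $\eps\le1$. On the common support, this changes the density by a factor of at most $e^{\eps/\ell}$. The rest of the support lies within distance $1$ of one endpoint. The normalizing constant of the density is at least $\ell$, so this part has probability at most $e^{-(\omega_0-1)/\ell}/\ell=\delta/\ell$.

Now condition on all of Step~1. By \eqref{eq:lip}, both $A_j(X)$ and $A_j(X')$ are at most $\sum_{s\ge j}a_s$. So both $\xi(X)$ and $\xi(X')$ are admissible. Let $J:=\Sigma(X)^{-1}$. For $j<\ell$, the inclusion \eqref{eq:taylor} and Lemma~\ref{lm:contain} give
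\[
\|\xi_{j,v}(X')-\xi_{j,v}(X)\|_J\le\sqrt3\sum_{s=1}^{\ell-j}\frac{\eps^s}{s!}\,\frac{w_j}{w_{j+s}}\le\frac{3\eps}{\sigma_j}.
\]
In the same way, $\|f(X')-f(X)\|_J\le3\eps$. Exchanging $X$ and $X'$ shows that these bounds also hold with $\Sigma(X')^{-1}$ in place of $J$. We can therefore apply Lemma~\ref{lm:stable} with $\eta_j=3\eps/\sigma_j$ for $j<\ell$, and $\eta_\ell=0$. Since $\lambda_j/\tau^2=\sigma_j^2/Q^2$, it gives
\[
\Delta(\Sigma(X),\Sigma(X'))^2\le\frac{162\,\ell q\eps^2}{Q^2}=\frac{162\,\ell\eps^2}{C_0^2L^2}.
\]
Thus Lemma~\ref{lm:gauss} applies to the two output distributions with $\eta=\sqrt{162\ell}\,\eps/(C_0L)$ and $\mu=3\eps/\sqrt{C_0L}$. For large enough $C_0$, it yields the parameters $(\eps/\ell,\delta/\ell)$.

It remains to bound the error. By Lemma~\ref{lm:contain} and \eqref{eq:lambda},
\[
\tr\Sigma(X)\lesssim a^2+\tau^2d=a^2+ab\,(Q^2d)^{1-2^{1-\ell}}\lesssim a^2+ab\,L^2(d\ln N)^{1-2^{1-\ell}} .
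\]
Since $\omega_j\lesssim L$, Step~1 always produces $b\lesssim L^{\ell-2}A_{\ge2}(X)$ and $a\lesssim A_1(X)+L^{\ell-1}A_{\ge2}(X)$. In particular, $ab\lesssim L^{2\ell-3}A(X)A_{\ge2}(X)$. Substituting these bounds into $\err(\mech,X)^2=C_0L\,\E\tr\Sigma(X)$ completes the proof.
\end{proof}

\section{The Optimal Error Near One Dataset}

In this section we prove Theorem~\ref{thm:local}.

\subsection{Lower Bound}

The following lemma is a first-moment variant of the one-dimensional lower bound in~\cite{NT24}. We will use it again in Section~\ref{sect:quad}, where the first moment is needed.

\begin{lemma}\label{lm:shift}
Let $Z,Z'$ be random vectors with means $m,m'$. Suppose that $Z'\le_{\eps_0,\delta_0}Z$ with $\delta_0\le1/2$, and that $\E\|Z'-m'\|^2\le R^2$. Then, for every $\theta\in\R^d$,
\[
|\ip{\theta}{m'-m}|\le2e^{\eps_0}\,\E|\ip{\theta}{Z-m}|+2\sqrt{\delta_0}\,R\,\|\theta\| .
\]
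\end{lemma}
\begin{proof}
Write the law of $Z'$ as $P_1+P_2$, where $P_1$ is at most $e^{\eps_0}$ times the law of $Z$, and $P_2$ is a measure of mass $\beta\le\delta_0$. Then
\[
(1-\beta)(m'-m)=\int(z-m)\,dP_1(z)+\int(z-m')\,dP_2(z).
\]
Take the inner product with $\theta$, and apply the Cauchy--Schwarz inequality to the second integral.
\end{proof}

\begin{lemma}\label{lm:locallb}
If $\delta\le c_\ell\eps/d$, then $\opt(X)\gtrsim A(X)$.
\end{lemma}
\begin{proof}
Let $\mech$ be unbiased and private, with error at most $R$ on $\nb(X)$. Let $C$ be the covariance matrix of $\mech(X)$, and let $G:=\{f(X')-f(X):X'\in\nb(X)\}$. By \eqref{eq:group} and Lemma~\ref{lm:shift}, the support function of $G$ is at most that of the compact convex set
\[
2e^{2\ell}\,C^{1/2}B_2^d+\sqrt{2/d}\,R\,B_2^d .
\]
So $G$ lies in this set, and \eqref{eq:gamma} gives $\Gamma(G)\lesssim R$.

Fix $1\le j\le\ell$ and $v\in V^j$, say $v_s=\one_{y_s}-\one_{y'_s}$. Choose $j$ disjoint blocks of $t$ positions. For $S\subseteq[j]$, obtain $X^S\in\nb(X)$ from $X$ by filling block $s$ with $y_s$ if $s\in S$, and with $y'_s$ otherwise. Then
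\[
\sum_{S\subseteq[j]}(-1)^{j-|S|}\big(f(X^S)-f(X)\big)=\Big(\frac tn\Big)^j\int_{[0,1]^j}D^jF\Big(p_{X^\emptyset}+\frac tn\sum_su_sv_s\Big)[v]\,du .
\]
The derivative is evaluated at convex combinations of the points $p_{X^S}$, which lie in $p_X+\frac{jt}{n}\conv V$. Hence \eqref{eq:taylor} and \eqref{eq:gamma} give
\[
\Big(\frac tn\Big)^j\Gamma(K_j(X))\le2^j\,\Gamma(G)+\sum_{s=1}^{\ell-j}\frac{j^s}{s!}\Big(\frac tn\Big)^{j+s}\Gamma(K_{j+s}(X)).
\]
Since $1\le\eps t\le2$, this says that $A_j(X)\lesssim R+\sum_{s>j}A_s(X)$. Downward induction on $j$ gives $A(X)\lesssim R$.
\end{proof}

\subsection{A Matching Mechanism}

The next mechanism reduces each term of the Taylor expansion to one real number, by the random halfspace device used in local privacy~\cite{DJW18}. It releases that number with the smooth sensitivity noise of~\cite{NRS07}.

\begin{lemma}\label{lm:localub}
For every dataset $X^0$, there is an $(\eps,0)$-differentially private mechanism that is unbiased on $\uni^n$ and has error $\lesssim A(X^0)$ on all of $\nb(X^0)$.
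\end{lemma}
\begin{proof}
For an input $X$, let $u_i:=\one_{x_i}-\one_{x^0_i}\in V$, and let $r$ be the number of nonzero $u_i$. Taylor's formula reads
\[
f(X)=f(X^0)+\sum_{j=1}^\ell\frac1{j!\,n^j}\sum_{i_1,\dots,i_j\in[n]}D^jF(p_{X^0})[u_{i_1},\dots,u_{i_j}].
\]
Choose matrices $T_j$ with $K_j(X^0)\subseteq T_jB_2^d$ and $\|T_j\|_F\le2\Gamma(K_j(X^0))$. For each $y\in K_j(X^0)$, fix $b_j(y)\in B_2^d$ with $T_jb_j(y)=y$, taking $b_j(0)=0$. Draw a standard Gaussian vector $g$, and define
\[
\phi_j(y):=\sqrt{\pi/2}\,\|b_j(y)\|\sign\ip{g}{b_j(y)},\qquad
h_j(X):=\sum_{i_1,\dots,i_j}\phi_j\big(D^jF(p_{X^0})[u_{i_1},\dots,u_{i_j}]\big).
\]
Then $\E[\phi_j(y)\,T_jg]=y$ and $|\phi_j(y)|\le3/2$. A term of $h_j(X)$ vanishes if one of its vectors $u_i$ is zero. So $|h_j(X)|\le2r^j$, and changing one record changes $h_j(X)$ by at most $3j(r+1)^{j-1}$.

Let $\beta:=\eps/(6\ell)$ and $s_j(X):=\frac{3j}{\beta}(r+\ell/\beta)^{j-1}$. Draw independent $\zeta_1,\dots,\zeta_\ell$ with density proportional to $1/(1+\zeta^4)$. These have mean zero and finite variance. The mechanism outputs
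\[
f(X^0)+\sum_{j=1}^\ell\frac{h_j(X)+s_j(X)\zeta_j}{j!\,n^j}\,T_jg ,
\]
which has mean $f(X)$.

For privacy, condition on $g$. Passing from $X$ to a neighbor changes $h_j$ by at most $\beta s_j(X)$, and changes $\ln s_j$ by at most $\beta$. The log-density of $h+s\zeta$ at any point is $3/s$-Lipschitz in $h$ and $3$-Lipschitz in $\ln s$. So each numerator is $(6\beta,0)$-private, and the mechanism is $(\eps,0)$-private.

On $\nb(X^0)$ we have $r\lesssim1/\eps$, so $|h_j(X)|$ and $s_j(X)$ are both $\lesssim\eps^{-j}$. The $j$-th summand therefore has root mean square norm $\lesssim\|T_j\|_F/(\eps n)^j\le2A_j(X^0)$. The error is at most the root mean square distance of the output from $f(X^0)$, and the lemma follows.
\end{proof}

Lemmas~\ref{lm:locallb} and~\ref{lm:localub} together prove Theorem~\ref{thm:local}.

\section{Lower Bound for Quadratic Statistics}\label{sect:quad}

In this section and the next, coordinates are numbered from $0$, and $\oplus$ is bitwise exclusive or.

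\subsection{Unbiasedness Forces Correlation}

Suppose that a small change to the dataset can move the statistic from $0$ to any column of a matrix $W$. The next lemma says that the output must then be either long or unusually well aligned with these columns. Note that a uniformly random unit vector $z$ has $\E\|W^Tz\|^2=\|W\|_F^2/d$.

\begin{lemma}\label{lm:corr}
Let $W$ be a random $d\times k$ matrix whose columns all have norm $\gamma>0$. Let $Z,Z_0,\dots,Z_{k-1}$ be random vectors such that, conditionally on each value of $W$,
\[
\E Z=0,\quad \E Z_i=We_i,\quad \E\|Z\|^2\le R^2,\quad\E\|Z_i-We_i\|^2\le R^2,\quad Z_i\le_{2,\,1/(2d)}Z .
\]
Let $z:=Z/\|Z\|$, with $z:=0$ if $Z=0$. If $\E\|W^Tz\|^2\lesssim k\gamma^2/d$, then $R\gtrsim\gamma\sqrt d$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:shift} with $\theta=We_i$, conditionally on $W$. Averaging over $W$ and $i$ gives
\[
\gamma^2\le\frac{2e^2}{k}\,\E\|W^TZ\|_1+\sqrt{2/d}\,R\gamma .
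\]
By the Cauchy--Schwarz inequality,
\[
\E\|W^TZ\|_1\le\sqrt k\,\E\big[\|Z\|\,\|W^Tz\|\big]\le\sqrt k\,R\,\big(\E\|W^Tz\|^2\big)^{1/2}\lesssim\frac{kR\gamma}{\sqrt d}.
\]
Hence $\gamma^2\lesssim R\gamma/\sqrt d$.
\end{proof}

\subsection{Privacy Prevents Correlation}

Let $k\le m$ be powers of two. For $s\in\{0,\dots,m-1\}$ and a row $\chi$ of the $k\times k$ Walsh--Hadamard sign matrix, define the $m\times k$ matrix $U_{s,\chi}$ by
\[
U_{s,\chi}\,e_i:=\chi_i\,e_{i\oplus s},\qquad0\le i<k .
\]
Its columns are orthonormal. Split $\{0,\dots,m-1\}$ into $k$ consecutive intervals $S_1,\dots,S_k$ of length $m/k$.

\begin{definition}
The $(m,k)$-ensemble consists of independent matrices $U_1,\dots,U_k$, where $U_j=U_{s,\chi}$ for a uniform $s\in S_j$ and an independent uniform row $\chi$.
\end{definition}

The $k$ shifts are distinct. So every column of $\sum_jU_j$ has exactly $k$ nonzero entries, each equal to $\pm1$.

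\begin{lemma}\label{lm:finger}
Let $U_1,\dots,U_k$ be drawn from the $(m,k)$-ensemble. Let $z\in\R^m$ be a randomized function of them, with $\|z\|\le M$ always. Suppose that the laws of $z$ on any two inputs that differ in one matrix satisfy the relation $\le_{2,\delta_0}$. Then
\[
\E\Big\|\sum_{j=1}^kU_j^Tz\Big\|^2\lesssim\frac{k^2}{m}\,\E\|z\|^2+\delta_0k^2M^2 ,
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
Let $U'_j$ be a copy of $U_j$ that is independent of everything else, and let $U_{-j}$ be the list of the other matrices. By \eqref{eq:test}, every bounded $\varphi\ge0$ satisfies
\begin{equation}\label{eq:resample}
\E\,\varphi(U_j,U_{-j},z)\le e^2\,\E\,\varphi(U'_j,U_{-j},z)+\delta_0\sup\varphi .
\end{equation}
Indeed, we can compute $z$ from $U'_j$ in place of $U_j$, and then exchange the names of the two copies.

The columns of the Hadamard matrix are orthogonal. So, for fixed $z$ and $x\in\R^k$,
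\[
\psi_j(x)^2:=\E_{U'_j}\ip{z}{U'_jx}^2=\frac km\sum_{s\in S_j}\sum_{i<k}x_i^2z_{i\oplus s}^2 .
\]
Each $\psi_j$ is a seminorm, and
\begin{equation}\label{eq:iso}
\sum_j\psi_j(x)^2=\frac km\|z\|^2\|x\|^2 .
\end{equation}
Put $b_j:=U_j^Tz$ and $b:=\sum_jb_j$, and define nonnegative numbers $\alpha,\beta,\kappa$ by
\[
\alpha^2:=\E\|b\|^2,\qquad\beta^2:=\sum_j\E\|b_j\|^2,\qquad\kappa^2:=\frac{k^2}{m}\,\E\|z\|^2 .
\]
We have $\alpha^2=\beta^2+\sum_j\E\ip{z}{U_j(b-b_j)}$, and we bound the two parts in turn.

By \eqref{eq:resample} and \eqref{eq:iso},
\[
\beta^2\le e^2\,\E\sum_j\sum_{i<k}\psi_j(e_i)^2+\delta_0kM^2=e^2\kappa^2+\delta_0kM^2 .
\]
The vector $b-b_j$ is a function of $(U_{-j},z)$ and has norm at most $kM$. So \eqref{eq:resample} and Jensen's inequality give
\[
\E|\ip{z}{U_j(b-b_j)}|\le e^2\,\E\,\psi_j(b-b_j)+\delta_0kM^2 .
\]
By the triangle inequality, \eqref{eq:iso} and the Cauchy--Schwarz inequality,
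\[
\sum_j\psi_j(b-b_j)\le\sum_j\psi_j(b)+\sum_j\psi_j(b_j)\le\frac{k\|z\|}{\sqrt m}\Big(\|b\|+\Big(\sum_j\|b_j\|^2\Big)^{1/2}\Big).
\]
The expectation of the right-hand side is at most $\kappa(\alpha+\beta)$. Altogether,
\[
\alpha^2\le\beta^2+e^2\kappa(\alpha+\beta)+\delta_0k^2M^2 .
\]
Together with the bound on $\beta^2$, this implies $\alpha^2\lesssim\kappa^2+\delta_0k^2M^2$.
\end{proof}

\subsection{The Product of Two Means}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
The universe contains the record $(0,0)$ and the records $(0,e_i)$ for $0\le i<d$. For each power of two $k\le d$, it also contains the $dk$ records $(U_{s,\chi},0)$, where the $d\times k$ matrix $U_{s,\chi}$ is padded with zero columns. This is at most $4d^2$ records.

Fix $k$. For $U_1,\dots,U_k$ in the support of the $(d,k)$-ensemble and $y\in\{0,e_0,\dots,e_{k-1}\}$, define a dataset as follows. Its first $k$ blocks of $t$ positions hold copies of $(U_1,0),\dots,(U_k,0)$. The next block holds copies of $(0,y)$, and all other positions hold $(0,0)$. With $W:=\sum_jU_j$, the two empirical means are $\bar U=\frac tnW$ and $\bar y=\frac tny$. The value of the statistic is $(t/n)^2Wy$. The first $k$ columns of $W$ have norm $\sqrt k$, and $\|W\|_F=k$.

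We first bound $A_1$ and $A_2$ on such a dataset $X$. An element of $K_1(X)$ has the form $(U'-U'')\bar y+\bar U(y'-y'')$ for two records $(U',y')$ and $(U'',y'')$. An element of $K_2(X)$ is a sum of two vectors of the form $(U'-U'')(y'-y'')$. Therefore
\[
K_1(X)\subseteq\frac{2t}{n}\big(B_2^d+WB_2^d\big),\qquad K_2(X)\subseteq8B_2^d .
\]
By \eqref{eq:gamma} and $k\ge\sqrt d$, we get $A_1(X)\lesssim k/(\eps n)^2$ and $A_2(X)\lesssim\sqrt d/(\eps n)^2$.

Let $(t/n)^2R$ be the largest error of $\mech$ on these finitely many datasets. We may assume that it is finite. Draw $U_1,\dots,U_k$ from the ensemble, and drop the zero columns of $W$. Let $Z$ and $Z_i$ be $(n/t)^2$ times the outputs of $\mech$ for $y=0$ and for $y=e_i$. Changing $y$, or one matrix $U_j$, changes at most $t$ records. By \eqref{eq:group}, Lemma~\ref{lm:finger} applies to $z=Z/\|Z\|$ with $m=d$, $M=1$ and $\delta_0=1/(2d)$. It gives $\E\|W^Tz\|^2\lesssim k^2/d$. Unbiasedness and \eqref{eq:group} supply the other hypotheses of Lemma~\ref{lm:corr}, with $\gamma=\sqrt k$. We conclude that $R\gtrsim\sqrt{kd}$.

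The smallest admissible $k$ is at most $\sqrt{2d}$. For this $k$, Lemma~\ref{lm:localub} gives $\opt(X)\lesssim\sqrt d/(\eps n)^2$, while $\err(\mech,X)\gtrsim d^{3/4}/(\eps n)^2$.
\end{proof}

\section{Lower Bound for Higher Degrees}

To prove Theorem~\ref{thm:high}, we arrange the matrices on a tree and apply Lemma~\ref{lm:finger} at every internal node.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
By padding the statistic with zeros, we may assume that $d=k^\ell$ for a power of two $k\ge2$. Consider the tree whose nodes are the strings $u$ over $[k]$ of length $|u|\le\ell-1$. It has $k^{\ell-1}$ leaves and at most $d$ nodes. We split the coordinates of $\R^d$ into blocks of size $k$, one for each leaf.

Let $\mathcal P$ be the set of the $k^2$ orthogonal matrices $U_{s,\chi}$ with $m=k$. The universe has a record $(u,P)$ for every non-root node $u$ and every $P\in\mathcal P$. It also has records $e_0,\dots,e_{k-1}\in\R^k$, which belong to the root, and one null record. Its size is at most $k^2d\le d^2$. For $p\in\R^\uni$, put
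\[
\bar P_u:=\sum_{P\in\mathcal P}p(u,P)\,P,\qquad\bar y:=\sum_{i<k}p(e_i)\,e_i .
\]
We define the block of $F(p)$ at the leaf $u_1\cdots u_{\ell-1}$ to be
\[
\bar P_{u_1\cdots u_{\ell-1}}\cdots\bar P_{u_1u_2}\,\bar P_{u_1}\,\bar y .
\]
Then $F$ has degree $\ell$.

The hard datasets assign $t$ positions to each node. Those of a non-root node $u$ hold copies of one record $(u,P_u)$. Those of the root hold copies of one $y\in\{0,e_0,\dots,e_{k-1}\}$, where $0$ stands for the null record. All other positions hold the null record. For such a dataset $X$, define $d\times k$ matrices $W_u$ as follows. For a leaf, $W_u$ is the embedding of $\R^k$ as the block of $u$. For an internal node,
\[
W_u:=\sum_{j=1}^kW_{uj}P_{uj}.
\]
The matrix $W_u$ depends only on the matrices strictly below $u$. Its range is supported on the leaves in the subtree of $u$, and $W_u^TW_u=k^{\ell-1-|u|}I$. If $W$ denotes the matrix of the root, then $f(X)=(t/n)^\ell Wy$.

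We first bound $A(X)$. Each block of $F$ is linear in each of the $\ell$ factors along its path. So a derivative $D^jF(p_X)[\one_{x_1},\dots,\one_{x_j}]$ vanishes unless the records $x_1,\dots,x_j$ belong to distinct nodes of one path from the root. In that case, let $u$ be the deepest of these nodes. The derivative equals $(t/n)^{\ell-j}W_uw$, where $w$ is a product of orthogonal matrices applied to a vector of norm at most $1$. Every element of $K_j(X)$ is a signed sum of $2^j$ such derivatives. Each level of the tree contributes $d$ to $\sum_u\|W_u\|_F^2$. By \eqref{eq:gamma}, it follows that $\Gamma(K_j(X))\le2^j(t/n)^{\ell-j}\sqrt{\ell d}$. Lemma~\ref{lm:localub} now gives
\begin{equation}\label{eq:treeopt}
\opt(X)\lesssim A(X)\lesssim\frac{\sqrt d}{(\eps n)^\ell}.
\end{equation}

Let $\mech$ be unbiased and private, and let $(t/n)^\ell R$ be its largest error on the hard datasets. We may again assume that $R$ is finite. Draw the matrices $P_u$ independently and uniformly from $\mathcal P$. Let $Z$ and $Z_i$ be $(n/t)^\ell$ times the outputs for $y=0$ and for $y=e_i$. Define $z$ as in Lemma~\ref{lm:corr}, and put $b_u:=W_u^Tz$.

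Fix an internal node $u$, and condition on all matrices except $P_{u1},\dots,P_{uk}$. The vector $z_u:=(b_{u1},\dots,b_{uk})\in\R^{k^2}$ is then a fixed function of $Z$, and $\|z_u\|^2\le k^{\ell-2-|u|}$. Let $U_j$ be the $k^2\times k$ matrix that has $P_{uj}$ in its $j$-th block of rows and zeros elsewhere. These matrices form the $(k^2,k)$-ensemble, and $b_u=\sum_jU_j^Tz_u$. Apply Lemma~\ref{lm:finger} with $\delta_0=1/(2d)$, which \eqref{eq:group} permits, and remove the conditioning. This gives
\[
\E\|b_u\|^2\lesssim\sum_{j=1}^k\E\|b_{uj}\|^2+k^{-|u|}.
\]
Let $G_h:=\sum_{|u|=h}\E\|b_u\|^2$. Summing over a level gives $G_h\lesssim G_{h+1}+1$, and $G_{\ell-1}=\E\|z\|^2\le1$. Hence $\E\|W^Tz\|^2=G_0\lesssim1$.

The columns of $W$ have norm $\gamma=\sqrt{d/k}$, so $k\gamma^2/d=1$. Lemma~\ref{lm:corr} therefore gives $R\gtrsim\sqrt{d/k}\cdot\sqrt d$. Comparing with \eqref{eq:treeopt}, we find that the competitive ratio of $\mech$ is $\gtrsim\sqrt{d/k}=d^{\frac12-\frac1{2\ell}}$.
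\end{proof}

\begin{thebibliography}{DSSUV15}

\bibitem[AAS26]{AAS26}
Mohammad Afzali, Hassan Ashtiani, and Adam Smith.
\newblock Private evaluation of high-dimensional functions.
\newblock arXiv:2610.24477, 2026.

\bibitem[AD20]{AD20}
Hilal Asi and John~C. Duchi.
\newblock Near instance-optimality in differential privacy.
\newblock arXiv:2005.10630, 2020.

\bibitem[Bar49]{Bar49}
E.~W. Barankin.
\newblock Locally best unbiased estimates.
\newblock {\em Ann. Math. Statist.}, 20(4):477--501, 1949.

\bibitem[BGSUZ21]{BGSUZ21}
Gavin Brown, Marco Gaboardi, Adam Smith, Jonathan Ullman, and Lydia Zakynthinou.
\newblock Covariance-aware private mean estimation without private covariance estimation.
\newblock In {\em NeurIPS}, 2021.

\bibitem[BUV14]{BUV14}
Mark Bun, Jonathan Ullman, and Salil Vadhan.
\newblock Fingerprinting codes and the price of approximate differential privacy.
\newblock In {\em STOC}, 2014.

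\bibitem[CDDFF25]{CDDFF25}
Flavio Calmon, Elbert Du, Cynthia Dwork, Brian Finley, and Grigory Franguridi.
\newblock Debiasing functions of private statistics in postprocessing.
\newblock In {\em FORC}, 2025.

\bibitem[CLPS24]{CLPS24}
Kamalika Chaudhuri, Po-Ling Loh, Shourya Pandey, and Purnamrita Sarkar.
\newblock On differentially private U statistics.
\newblock arXiv:2407.04945, 2024.

\bibitem[DFF26]{DFF26}
Elbert Du, Brian Finley, and Grigory Franguridi.
\newblock Debiasing functions of multiple private statistics in postprocessing.
\newblock arXiv:2612.07928, 2026.

\bibitem[DJW18]{DJW18}
John~C. Duchi, Michael~I. Jordan, and Martin~J. Wainwright.
\newblock Minimax optimal procedures for locally private estimation.
\newblock {\em J. Amer. Statist. Assoc.}, 113(521):182--201, 2018.

\bibitem[DSSUV15]{DSSUV15}
Cynthia Dwork, Adam Smith, Thomas Steinke, Jonathan Ullman, and Salil Vadhan.
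\newblock Robust traceability from trace amounts.
\newblock In {\em FOCS}, 2015.

\bibitem[GLSUZ26]{GLSUZ26}
Renaud Gaucher, Ephraim Linder, Adam Smith, Jonathan Ullman, and Lydia Zakynthinou.
\newblock Dimension-free private mean estimation is impossible without the covariance.
\newblock arXiv:2611.06615, 2026.

\bibitem[HIPS26]{HIPS26}
Quentin Hillebrand, Jacob Imola, Rasmus Pagh, and Sia Sejer.
\newblock Privacy by postprocessing the discrete Laplace mechanism.
\newblock arXiv:2605.06502, 2026.

\bibitem[KMV22]{KMV22}
Pravesh~K. Kothari, Pasin Manurangsi, and Ameya Velingker.
\newblock Private robust estimation by stabilizing convex relaxations.
\newblock In {\em COLT}, 2022.

\bibitem[KRSY14]{KRSY14}
Vishesh Karwa, Sofya Raskhodnikova, Adam Smith, and Grigory Yaroslavtsev.
\newblock Private analysis of graph structure.
\newblock {\em ACM Trans. Database Syst.}, 39(3), 2014.

\bibitem[NRS07]{NRS07}
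Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith.
\newblock Smooth sensitivity and sampling in private data analysis.
\newblock In {\em STOC}, 2007.

\bibitem[NT24]{NT24}
Aleksandar Nikolov and Haohua Tang.
\newblock General Gaussian noise mechanisms and their optimality for unbiased mean estimation.
\newblock In {\em ITCS}, 2024. arXiv:2301.13850.

\bibitem[Ver18]{Ver18}
Roman Vershynin.
\newblock {\em High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
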